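# A note on compactness and norm continuity of fractional solution operators in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when a fractional solution operator that is compact for $t>0$ must be continuous in the operator norm for $t>0$. The families considered are exponentially bounded and have densely defined generators. For the family with Laplace transform $\lambda^{\alpha-\beta}(\lambda^\alpha-A)^{-1}$, $0<\alpha<2$, the implication holds in every Banach space if $0<\beta\le1$, and fails in a Hilbert space for every $\beta>1$. For Volterra equations with completely monotone or Bernstein kernels, it holds in every UMD space. It fails, however, in a reflexive space for kernels of these types whose order oscillates slowly by an arbitrarily small amount.

**Keywords:** Fractional differential equations, solution operator, compactness, uniform operator topology, Volterra equations, UMD spaces.

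**2020 Mathematics Subject Classification:** 47D99, 45D05, 34A08, 34G10, 47B07.

## 1 Introduction

This note concerns the solution operator $S(t)x=u(t)$ of the equation

$$u(t)=g_\beta(t)x+A\int_0^t a(t-s)u(s)\,ds,\qquad t>0, \tag{1.1}$$

where $A$ is a closed, densely defined operator on a complex Banach space $X$, $a$ is a scalar kernel, and $g_\beta(t)=t^{\beta-1}/\Gamma(\beta)$. When $a=g_\alpha$, the choice $\beta=1$ gives the Caputo problem of order $\alpha$, and $\beta=\alpha\le1$ gives the Riemann–Liouville problem. For the general theory see Prüss [2] and Bazhlekova [3].

For $a=g_\alpha$, $1<\alpha<2$ and $\beta=1$, equation (1.1) is the linear part of the neutral inclusion studied by Suganya, Baleanu and Mallika Arjunan [1]. Their hypothesis (H1) asks that $S(t)$ be compact for $t>0$. Step 3 in the proof of their Theorem 3.1 then uses continuity of $S$ in the operator norm. For $C_0$-semigroups, the first property implies the second by the semigroup law [4, Theorem 2.3.2]. Solution operators do not obey that law.

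The compactness criteria of Fan [5], Lizama, Pereira and Ponce [6], and Ponce [7] obtain norm continuity from analyticity, obtain it by fractional integration of another family, or assume it. Compact resolvents of Volterra equations were studied earlier by Lizama [8]. In Hilbert spaces, for $\beta=1$ and regular kernels, Lizama [9] characterized norm continuity by decay of the Laplace transform on a vertical line. That case of our positive results can be deduced from his, and we do not claim it as new. Such decay does not suffice in general Banach spaces, even for semigroups [10, 11]. A product formula for fractional solution operators was obtained recently in [12]; we do not use it.

We ask how far the implication

$$S(t)\text{ is compact for all }t>0\quad\Longrightarrow\quad S\text{ is norm continuous on }(0,\infty) \tag{1.2}$$

extends. For exponentially bounded families we prove the following.

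* If $0<\beta\le1$, then (1.2) holds in every Banach space for $a=g_\alpha$. More generally, it holds whenever $-\lambda\hat a'(\lambda)/\hat a(\lambda)$ is the Laplace transform of a measure (Theorem 3.1).
* If $0<\beta\le1$ and $X$ is a UMD space, then (1.2) holds for all completely monotone kernels and all Bernstein kernels (Theorem 3.2).
* If $a=g_\alpha$, $0<\alpha<2$ and $\beta>1$, then (1.2) fails in a Hilbert space (Theorem 4.1).
* For $\beta=1$, (1.2) fails in a reflexive space whenever the order of the kernel is continuous, stays in a compact subinterval of $(0,2)$, varies slowly and has no limit. Such kernels can be completely monotone or Bernstein functions (Theorem 4.2).

To the best of our knowledge, these results are new apart from the Hilbert space case mentioned above.

Section 2 contains definitions and auxiliary lemmas. The positive results are proved in Section 3, and the counterexamples are constructed in Section 4. Section 5 returns to the setting of [1], where no growth assumption is needed.

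## 2 Preliminaries

We write $B(X)$ for the bounded operators on $X$, a hat for the Laplace transform, and $*$ for convolution. Functions on $(0,\infty)$ are extended by zero. Integrals of operator families are taken in the strong sense.

**Definition 2.1.** Let $a\in L^1_{loc}[0,\infty)$ and $\beta>0$. A strongly continuous function $S:(0,\infty)\to B(X)$ is the *$(a,\beta)$-solution operator* generated by a closed, densely defined operator $A$ if there are $M,\sigma\ge0$ with the following properties. First, $\|S(t)\|\le M(1+t^{\beta-1})e^{\sigma t}$. Second, for $\operatorname{Re}\lambda>\sigma$ the integral $\hat a(\lambda)$ converges absolutely and is nonzero, the number $\varphi(\lambda)=1/\hat a(\lambda)$ belongs to the resolvent set of $A$, and

$$\hat S(\lambda)=\lambda^{-\beta}\varphi(\lambda)\big(\varphi(\lambda)-A\big)^{-1}. \tag{2.1}$$

The *order function* of the kernel is $m(\lambda)=\lambda\varphi'(\lambda)/\varphi(\lambda)$.

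For $a=g_\alpha$ we have $\varphi(\lambda)=\lambda^\alpha$ and $m\equiv\alpha$. The following computation is familiar from the theory of regular kernels [2, Section 3], [9].

**Lemma 2.1.** *Every $(a,\beta)$-solution operator satisfies*

$$-\hat S'(\lambda)=m(\lambda)\lambda^{\beta-1}\hat S(\lambda)^2+\frac{\beta-m(\lambda)}{\lambda}\hat S(\lambda). \tag{2.2}$$

*Proof.* Put $R=(\varphi-A)^{-1}$. Differentiating (2.1) gives
$$-\hat S'=\beta\lambda^{-1}\hat S-\lambda^{-\beta}\varphi'R+\lambda^{-\beta}\varphi\varphi'R^2.$$
Now substitute $\varphi'=m\varphi/\lambda$. □

Our examples are assembled from finite-dimensional pieces.

**Lemma 2.2.** *Let $\beta\ge1$ and $\sigma\ge0$, and suppose that $\hat a$ converges absolutely and has no zeros for $\operatorname{Re}\lambda>\sigma$. Let $S_N$ be $(a,\beta)$-solution operators on finite-dimensional spaces $X_N$, continuous on $[0,\infty)$, such that*

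$$\sup_N\|S_N(t)\|\le Ce^{\sigma t},\qquad \lim_{N\to\infty}\|S_N(t)\|=0\qquad(t>0).$$

*Then $S=\bigoplus S_N$ is an $(a,\beta)$-solution operator on the $\ell^2$-sum of the $X_N$. It is strongly continuous on $[0,\infty)$ and compact for $t>0$. If also $\tau_N\to1$ and $\liminf\|S_N(\tau_N)\|>0$, then $S$ is not norm continuous at $1$.*

*Proof.* Strong continuity follows from the uniform bound and the density of finitely supported vectors. Let $A_N$ generate $S_N$. The identity
$$(\varphi(\lambda)-A_N)\hat S_N(\lambda)=\lambda^{-\beta}\varphi(\lambda)I$$
extends analytically to $\operatorname{Re}\lambda>\sigma$. For each such $\lambda$, the inverses $(\varphi(\lambda)-A_N)^{-1}$ therefore exist and are bounded uniformly in $N$. Hence $A=\bigoplus A_N$, with its maximal domain, generates $S$.

For $t>0$, the operator $S(t)$ is the norm limit of its finite-rank truncations. Finally,
$$\|S(\tau_N)-S(1)\|\ge\|S_N(\tau_N)\|-\|S_N(1)\|.\qquad\square$$

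Next we describe kernels of variable order. For a bounded measurable function $\eta\ge0$ on $(0,\infty)$, put

$$\varphi_\eta(\lambda)=\exp\int_0^\infty\Big(\frac1{1+u}-\frac1{\lambda+u}\Big)\eta(u)\,du,\qquad \lambda\notin(-\infty,0].$$

Thus $\varphi_\eta(\lambda)=\lambda^\alpha$ if $\eta\equiv\alpha$. If $\hat a=c/\varphi_\eta$ with $c>0$, we call $\eta$ the *order* of $a$. In that case

$$m(\lambda)=\int_0^\infty\frac{\lambda\,\eta(u)}{(\lambda+u)^2}\,du,\qquad \lambda m'(\lambda)=\int_0^\infty\frac{\lambda(u-\lambda)\eta(u)}{(\lambda+u)^3}\,du. \tag{2.3}$$

For $\operatorname{Re}\lambda>0$ we have $|u-\lambda|\le|u+\lambda|$ and $|u+\lambda|^2\ge u^2+|\lambda|^2$. Both functions in (2.3) are therefore bounded there by $\frac\pi2\sup\eta$.

We shall use two known results.

**Lemma 2.3** ([13, Theorems 6.10 and 7.3]). *A nonzero function on $(0,\infty)$ is the sum of a nonnegative constant and the Laplace transform of a completely monotone function in $L^1_{loc}[0,\infty)$ if and only if it equals $c/\varphi_\eta$ with $c>0$ and $0\le\eta\le1$.*

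Consequently, every nonzero completely monotone kernel has an order with values in $[0,1]$. Applying the lemma to $\lambda\hat a(\lambda)$ shows that every nonzero Bernstein function has an order with values in $[1,2]$.

Conversely, suppose that $0<\alpha_0\le\eta\le\alpha_1<2$. Then $1/\varphi_{\eta/2}$ tends to zero at infinity, so it is the transform of a completely monotone kernel $b$. The kernel $a_\eta=b*b$ has transform $1/\varphi_\eta$. By Lemma 2.3, it is completely monotone if $\alpha_1\le1$, and it is a Bernstein function if $\alpha_0\ge1$.

**Lemma 2.4** (Mikhlin's theorem; see [14, Chapter 5]). *Let $X$ be a UMD space and $1<p<\infty$. If $b\in C^1(\mathbb R)$ and both $b(\xi)$ and $\xi b'(\xi)$ are bounded, then $b$ is a bounded Fourier multiplier on $L^p(\mathbb R;X)$.*

## 3 Continuity results

In this section $S$ is an $(a,\beta)$-solution operator with $0<\beta\le1$. We use the following hypotheses.

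**(C1)** $S(t)$ is compact for almost every $t>0$.

**(C2)** On some right half-plane, $m$ is the absolutely convergent Laplace transform of a locally finite complex measure $\nu$ on $[0,\infty)$.

**(C3)** $X$ is a UMD space, and $m(\lambda)$ and $\lambda m'(\lambda)$ are bounded on some right half-plane.

Put $U=S$ if $\beta=1$. If $\beta<1$, put

$$U(t)=(g_{1-\beta}*S)(t)=\frac{t^{1-\beta}}{\Gamma(1-\beta)}\int_0^1(1-u)^{-\beta}S(tu)\,du.$$

In both cases $U$ is strongly continuous on $(0,\infty)$, $\|U(t)\|\le C(1+t)e^{\sigma t}$, and $\hat U=\lambda^{\beta-1}\hat S$.

### 3.1 Continuity results: The Banach space case

**Theorem 3.1.** *Let $0<\beta\le1$ and assume (C1) and (C2). Then $S$ is norm continuous on $(0,\infty)$.*

*Proof.* Put $V=1*S$ and $W=U*S$.

**Step 1:** $V$ and $W$ are norm continuous on $\mathbb R$.

For $V$ this follows from the local integrability of $\|S(\cdot)\|$. For $W$ we have

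$$\|W(t+h)-W(t)\|\le\int_0^\infty\big\|\big(U(t+h-r)-U(t-r)\big)S(r)\big\|\,dr.$$

If $r\ne t$, the operators $U(t+h-r)-U(t-r)$ stay bounded and tend strongly to zero as $h\to0$. They therefore tend to zero uniformly on compact subsets of $X$. By (C1), the integrand tends to zero for almost every $r$. For $|h|\le1$ it is at most $C_t\|S(r)\|$ and vanishes for $r>t+1$. Dominated convergence proves the claim.

**Step 2:** $S$ is norm continuous on $(0,\infty)$.

By (2.2), uniqueness of the Laplace transform and strong continuity,

$$tS(t)=\beta V(t)+\int_{[0,\infty)}(W-V)(t-r)\,d\nu(r),\qquad t>0.$$

The right-hand side is norm continuous by Step 1 and dominated convergence. □

**Remark 3.1.** Condition (C2) holds for $a=g_\alpha$, with $\nu=\alpha\delta_0$. It also holds in the following cases.

(i) For tempered kernels, $\varphi=(\lambda+c)^\alpha$ and $m=\alpha-\alpha c/(\lambda+c)$.

(ii) For multi-term kernels, $\varphi=\lambda^\alpha+\sum_{j=1}^n c_j\lambda^{\gamma_j}$ with $0\le\gamma_j<\alpha$. Expand $(1+\sum c_j\lambda^{\gamma_j-\alpha})^{-1}$ in a Neumann series.

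(iii) If the order $\eta$ has bounded variation, then $m=\eta(0+)+\int_{(0,\infty)}\frac{\lambda}{\lambda+u}\,d\eta(u)$. Here $\lambda/(\lambda+u)$ is the transform of a measure of total variation $2$.

### 3.2 Continuity results: The UMD case

**Theorem 3.2.** *Let $0<\beta\le1$ and assume (C1) and (C3). Then $S$ is norm continuous on $(0,\infty)$. In particular, this applies to all nonzero completely monotone or Bernstein kernels when $X$ is a UMD space.*

*Proof.* Fix $\sigma'>\sigma$ inside the half-plane of (C3), and put $T(t)=e^{-\sigma't}S(t)$. Choose $1<p<q<\infty$ with $q(1-\beta)<1$. Then $\|T(\cdot)\|\in L^1\cap L^q$.

**Step 1:** $\int_{\mathbb R}\|T(t+h)-T(t)\|^p\,dt\to0$ as $h\to0$.

For large $n$, let
$$R_n=n^\beta\hat S(n)=\varphi(n)(\varphi(n)-A)^{-1}.$$
These operators are uniformly bounded. They commute with $S(t)$ by uniqueness of the Laplace transform. For $x\in D(A)$ we have $R_nx-x=\hat a(n)R_nAx\to0$, so $R_n\to I$ strongly. By (C1) and dominated convergence,

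$$\int_0^\infty\|T(t)-R_nT(t)\|\,dt\to0\qquad(n\to\infty). \tag{3.1}$$

The operator $AR_n$ is bounded, and (2.1) gives
$$R_nS=g_\beta R_n+(a*S)AR_n\quad\text{almost everywhere.}$$
The scalar functions $e^{-\sigma't}g_\beta(t)$ and $e^{-\sigma't}a(t)$ are continuous under translation in $L^1(\mathbb R)$. It follows that, for fixed $n$,
$$\int_{\mathbb R}\|R_nT(t+h)-R_nT(t)\|\,dt\to0\qquad(h\to0).$$
Together with (3.1), this proves the claim with exponent $1$. Interpolation with the $L^q$ bound gives exponent $p$.

**Step 2:** $S$ is norm continuous on $(0,\infty)$.

Let $p'$ be the conjugate exponent. By Lemma 2.4, the multiplier $\mathcal M$ with symbol $m(\sigma'+i\xi)$ is bounded on $L^{p'}(\mathbb R;X)$. Write $e(t)=e^{-\sigma't}$ for $t>0$, and put

$$f_x=\mathcal M\big(e\,(Ux-x)\big)+\beta e\,x,\qquad\text{so that}\quad\|f_x\|_{L^{p'}}\le C\|x\|.$$

The multiplier $\mathcal M$ commutes with convolution by $T$, first on Schwartz functions and then by density. Thus (2.2) says that $tT(t)x$ and $T*f_x$ have the same Fourier transform. Both are continuous for $t>0$, so they agree there. For $t,t+h>0$, Hölder's inequality gives

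$$\|(t+h)T(t+h)-tT(t)\|\le C\Big(\int_{\mathbb R}\|T(r+h)-T(r)\|^p\,dr\Big)^{1/p}.$$

Step 1 now proves norm continuity. The last assertion of the theorem follows from (2.3) and Lemma 2.3. □

**Corollary 3.1.** *Let $0<\beta\le1$ and assume (C2) or (C3). Then $S(t)$ is compact for all $t>0$ if and only if $A$ has compact resolvent and $S$ is norm continuous on $(0,\infty)$.*

*Proof.* If $S$ is compact, it is norm continuous. Then $\hat S(\lambda)$ is a Bochner integral of compact operators, so $A$ has compact resolvent. Conversely, suppose that $A$ has compact resolvent and $S$ is norm continuous. The image of $S$ in the quotient of $B(X)$ by the compact operators is continuous and has zero Laplace transform. Hence it vanishes. □

## 4 Discontinuity results

Throughout this section $\beta\ge1$, $a=a_\eta$ and $\varphi=\varphi_\eta$. We assume:

**(D)** $\eta$ is continuous, $0<\alpha_0\le\eta\le\alpha_1<2$, and $\eta(vu)-\eta(u)\to0$ as $u\to\infty$ for each $v>0$.

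Constant orders satisfy (D). Fix $0<\kappa\le\pi/8$ with $\alpha_1(\pi+3\kappa)<2\pi$, and put $\theta=\pi/2+2\kappa$.

Let $s(t,\lambda)$ be the $(a,\beta)$-solution operator on $\mathbb C$ generated by the number $\varphi(\lambda)$. Its transform, in the variable $\mu$, is

$$F(\mu)=\mu^{-\beta}\frac{\varphi(\mu)}{\varphi(\mu)-\varphi(\lambda)}.$$

The next lemma extends the classical asymptotics of Mittag-Leffler functions.

**Lemma 4.1.** *There are $C,L,\omega_0\ge1$ such that $s(t,\lambda)$ is holomorphic in $\lambda$ on the set $|\arg\lambda-\pi/2|<\kappa$, $|\lambda|>\omega_0$. On this set $|m(\lambda)|\ge\alpha_0/2$, and*

$$|s(t,\lambda)-g_\beta(t)|\le Ct^{\beta-1}(t|\lambda|)^{\alpha_0}\qquad\text{if }t|\lambda|\le L, \tag{4.1}$$

$$\Big|s(t,\lambda)-\frac{\lambda^{1-\beta}e^{\lambda t}}{m(\lambda)}\Big|\le Ct^{\beta-1}(t|\lambda|)^{-\alpha_0}\qquad\text{if }t|\lambda|\ge L. \tag{4.2}$$

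*Proof.* By (2.3), $m$ is bounded on the sector $\Sigma=\{\mu\ne0:|\arg\mu|\le\theta\}$, and $m\ge\alpha_0$ on $(0,\infty)$. By (D) and dominated convergence,

$$m(\omega z)-\eta(\omega)=\int_0^\infty\frac{z\,(\eta(\omega v)-\eta(\omega))}{(z+v)^2}\,dv\longrightarrow0\qquad(\omega\to\infty), \tag{4.3}$$

uniformly for $z$ in compact subsets of $\Sigma$. This gives the lower bound on $|m(\lambda)|$.

Put $q=\varphi(\mu)/\varphi(\lambda)$ for $\mu\in\Sigma$. Integrating $d\log\varphi=m\,d\log\mu$ along circular arcs and the positive axis, we obtain

$$|q|\le C|\mu/\lambda|^{\alpha_0}\quad(|\mu|\le|\lambda|),\qquad |q|^{-1}\le C|\lambda/\mu|^{\alpha_0}\quad(|\mu|\ge|\lambda|).$$

Choose $L>1$ so that $|q|\le1/2$ for $|\mu|\le|\lambda|/L$ and $|q|\ge2$ for $|\mu|\ge L|\lambda|$.

In the remaining part of $\Sigma$, integrate along the segment from $\log\lambda$ to $\log\mu$. By (4.3),
$$\log q=\big(\eta(|\lambda|)+o(1)\big)\log(\mu/\lambda)$$
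uniformly as $|\lambda|\to\infty$, where $\log(\mu/\lambda)$ means $\log\mu-\log\lambda$. Hence
$$|\operatorname{Im}\log q|\le\alpha_1(\pi+3\kappa)+o(1),$$
and on the boundary rays of $\Sigma$ also $|\operatorname{Im}\log q|\ge\alpha_0\kappa-o(1)$.

For large $|\lambda|$, it follows that $q=1$ only at $\mu=\lambda$, and that $|q-1|$ is bounded below on the two rays. So the only pole of $F$ in $\Sigma$ is $\lambda$, with residue $\lambda^{1-\beta}/m(\lambda)$.

Let $\Gamma_R$ be the boundary of $\{\mu\in\Sigma:|\mu|>R\}$, oriented upwards. Laplace inversion gives

$$s(t,\lambda)=\frac1{2\pi i}\int_{\Gamma_R}e^{\mu t}F(\mu)\,d\mu\qquad(R\ge L|\lambda|),$$

which is holomorphic in $\lambda$.

If $t|\lambda|\le L$, take $R=L^2/t$. On this contour $|F(\mu)-\mu^{-\beta}|\le C|\mu|^{-\beta}|\lambda/\mu|^{\alpha_0}$, and (4.1) follows.

If $t|\lambda|\ge L$, move the contour to $\Gamma_{1/t}$, crossing the pole. On the new contour $|F(\mu)|\le C|\mu|^{-\beta}|\mu/\lambda|^{\alpha_0}$, and (4.2) follows. □

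### 4.1 Discontinuity results: The case $\beta>1$

**Theorem 4.1.** *Let $0<\alpha<2$ and $\beta>1$. There is a $(g_\alpha,\beta)$-solution operator on a separable Hilbert space that is strongly continuous on $[0,\infty)$ and compact for every $t>0$, but is not norm continuous at $t=1$.*

*Proof.* Put $\gamma=\beta-1$. Let $\tau\in[1,2]$ and let $\omega$ be a large integer. The constants $c,C>0$ below do not depend on $\tau$, $\omega$ or $t$.

Consider the span of the functions $e_n(x)=e^{inx}$, $\omega\le n\le2\omega$, with the Hilbert norm

$$\|f\|^2=\int_{-\pi}^{\pi}|f(x)|^2v(x)^2\,dx,\qquad v(x)=\omega^{\gamma(1-\cos x)/2}.$$

Set $\lambda_n=i\pi n/\tau$. For a function $h$, let $[h]$ denote the operator $e_n\mapsto h(\lambda_n)e_n$. The operator $[\lambda^\alpha]$ generates the solution operator $S_{\tau,\omega}(t)=[s(t,\cdot)]$, where $s$ corresponds to $\eta\equiv\alpha$.

**Step 1:** Translations and multipliers.

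Let $T_yf=f(\cdot+y)$. Since $\omega^u\le1+\omega u$ for $0\le u\le1$,

$$\|T_y\|\le\sup_x\frac{v(x-y)}{v(x)}=\omega^{\gamma|\sin(y/2)|}\le(1+\omega|y|)^\gamma. \tag{4.4}$$

Let $\Omega=\{\lambda:|\arg\lambda-\pi/2|<\kappa,\ \omega/2<|\lambda|<10\omega\}$. We claim that, for $h$ holomorphic on $\Omega$,

$$\|[h]\|\le C\sup_\Omega|h|. \tag{4.5}$$

Fix $\chi\in C_c^\infty(1/2,3)$ equal to $1$ on $[1,2]$. By Cauchy's estimates, each derivative of $\chi(\xi)h(i\pi\omega\xi/\tau)$ is bounded by a constant times $\sup_\Omega|h|$. This function therefore equals $\int_{\mathbb R}k(y)e^{i\xi y}\,dy$, where
$$|k(y)|\le C(1+|y|)^{-\gamma-2}\sup_\Omega|h|.$$
Then $[h]=\int k(y)T_{y/\omega}\,dy$, and (4.4) gives (4.5).

**Step 2:** $\|T_\pi\|\ge c\,\omega^\gamma$.

Fix a nonzero $\chi_0\ge0$ in $C_c^\infty(1,2)$, and let $f=\sum\chi_0(n/\omega)e_n$. Summation by parts gives
$$|f(x)|\le C\omega(1+\omega|x|)^{-\gamma-1}\qquad(|x|\le\pi).$$
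Since $v(0)=1$, (4.4) gives $v(x)\le(1+\omega|x|)^\gamma$. Thus $\|f\|^2\le C\omega$.

For $|x|\le1/(2\omega)$ we have $|f(x)|\ge c\omega$. For these $x$ we also have $v(x+\pi)\ge c\omega^\gamma$, by (4.4) and $v(\pi)=\omega^\gamma$. Hence $\|T_\pi f\|^2\ge c\omega^{2\gamma+1}$, which proves the claim.

**Step 3:** Conclusion.

Write $s(t,\lambda)=\alpha^{-1}\lambda^{-\gamma}e^{\lambda t}+\rho(t,\lambda)$ and $\gamma_0=\min\{\gamma,\alpha\}$. By (4.1) and (4.2), $|\rho(t,\lambda)|\le Ce^t\omega^{-\gamma_0}$ on $\Omega$. By (4.5), the operator $Q=[(\omega/\lambda)^\gamma]$ and its inverse have norms at most $C$. Since

$$S_{\tau,\omega}(t)=\alpha^{-1}\omega^{-\gamma}Q\,T_{\pi t/\tau}+[\rho(t,\cdot)],$$

Steps 1 and 2 yield

$$\|S_{\tau,\omega}(t)\|\le C\omega^{-\gamma(1-|\sin(\pi t/(2\tau))|)}+Ce^t\omega^{-\gamma_0},\qquad \|S_{\tau,\omega}(\tau)\|\ge c-C\omega^{-\gamma_0}.$$

Take $\tau_N=1+1/N$ and $\omega_N=2^{N^3}$ for large $N$. For each fixed $t>0$ there is $c_t>0$ such that
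$$1-|\sin(\pi t/(2\tau_N))|\ge c_tN^{-2}$$
for all large $N$. Indeed, the left-hand side has a positive limit unless $t$ is an odd integer, in which case it equals $1-|\cos(\pi t/(2N+2))|$.

Thus $\|S_{\tau_N,\omega_N}(t)\|\to0$ for every $t>0$, and Lemma 2.2 applies with $\sigma=1$. □

**Remark 4.1.** If $A$ also generates a $(g_\alpha,1)$-solution operator $S_1$, then its $(g_\alpha,\beta)$-solution operator is $g_{\beta-1}*S_1$. This is automatically norm continuous for $\beta>1$; compare [6, 7]. The operator in Theorem 4.1 therefore generates no such $S_1$.

### 4.2 Discontinuity results: The case of oscillating order

We now show that Theorem 3.2 does not extend to reflexive spaces, and that (C2) cannot be omitted from Theorem 3.1.

**Theorem 4.2.** *Assume (D), and suppose that $\eta$ has no limit at infinity. Then there is a bounded $(a_\eta,1)$-solution operator on a separable reflexive Banach space that is strongly continuous on $[0,\infty)$ and compact for every $t>0$, but is not norm continuous at $t=1$.*

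The idea is as follows. By (4.2), a product of $p$ factors $s(t_i,\lambda)$ at high frequency behaves like $m(\lambda)^{-p}e^{\lambda\sum t_i}$. If the order oscillates, a suitable combination of frequencies retains the products with $p=1$ and cancels the others. This permits $S(\tau)$ to be large while products such as $S(\tau/2)^2$ are small. Norms adapted to a prescribed family were used for the different counterexamples in [10, 11].

*Proof.* Fix $\tau\in(1,2)$ and $\delta\in(0,1/2)$. We construct a finite-dimensional solution operator with $\|S(\tau)\|\ge1/2$ and $\|S(t)\|\le w(t)$, where

$$w(t)=\begin{cases}C_*,& t\le\delta\ \text{ or }\ |t-\tau|\le\delta,\\ \delta,&\text{otherwise,}\end{cases}$$

and $C_*$ depends only on $\eta$.

**Step 1:** Choice of constants.

Since $\eta$ is continuous and has no limit, the cluster values of $1/\eta$ at infinity contain an interval $[y_-,y_+]$ with $0<y_-<y_+$. Put
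$$D=\frac{2e(1+y_+)}{y_+-y_-}.$$

For $P\ge1$, let $y_0,\dots,y_P$ be equally spaced points from $y_-$ to $y_+$. Let $L_l$ be their Lagrange basis polynomials, and set $c_l=L_l'(0)$. Then

$$\sum_{l=0}^Pc_ly_l^{\,p}=\begin{cases}1,&p=1,\\0,&0\le p\le P,\ p\ne1,\end{cases}\qquad\qquad\sum_{l=0}^P|c_l|\le D^P. \tag{4.6}$$

The first assertion follows by differentiating the interpolation formula for $y^p$. For the second, Cauchy's estimate on the unit circle gives
$$|c_l|\le\frac1{l!\,(P-l)!}\Big(\frac{P(1+y_+)}{y_+-y_-}\Big)^P.$$
Sum over $l$ and use $P^P\le e^PP!$.

By Lemma 4.1 there is $C_0\ge1$ such that $|s(t,\lambda)|\le C_0$ for all $t>0$ and all $\lambda$ in the set of that lemma with $\operatorname{Re}\lambda\le0$. Put $C_*=2DC_0$, and note that $C_*>3$.

Choose $r>0$ with
$$\frac{2}{\alpha_0}e^{-r\delta}<\frac{\delta}{2D},$$
and then choose $P\ge1$ with $2^P\ge e^{2r}$. In particular, $e^{-r}\le\delta/2$. Put $\lambda_n=-r+in$. By (4.2), for all sufficiently large $n$,

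$$|s(t,\lambda_n)|\le\frac{w(t)}{2D}\qquad(t>0). \tag{4.7}$$

**Step 2:** A linear functional.

Let $K$ be a large integer and $\varepsilon>0$ a small number, both to be fixed in Step 4. Choose $\omega_*>\max\{1/\varepsilon,\,P/\delta,\,2r\}$ so that Lemma 4.1 and (4.7) apply to $\lambda_n$ for all $n\ge\omega_*$.

By (4.3), we can successively choose integers $\omega_{j,l}\ge\omega_*$, for $1\le j\le K$ and $0\le l\le P$, such that

$$\Big|\frac1{m(\lambda_n)}-y_l\Big|\le\varepsilon\quad(\omega_{j,l}\le n<2\omega_{j,l}),\qquad \min_l\omega_{j+1,l}>\varepsilon^{-2}\max_l\omega_{j,l}. \tag{4.8}$$

Let $Z$ be the finite set of numbers $\varphi(\lambda_n)$ with $n$ in one of these ranges. Since $s(t,\lambda)$ depends on $\lambda$ only through $\varphi(\lambda)$, it defines a function $s_t\in\mathbb C^Z$. For $f\in\mathbb C^Z$ put

$$\Lambda_{j,l}(f)=\frac1{\omega_{j,l}}\sum_{n=\omega_{j,l}}^{2\omega_{j,l}-1}e^{-\lambda_n\tau}f(\varphi(\lambda_n)),\qquad \Lambda=\frac1K\sum_{j=1}^K\sum_{l=0}^Pc_l\Lambda_{j,l}.$$

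We shall prove that

$$|\Lambda(s_\tau)|\ge\tfrac12,\qquad |\Lambda(s_{t_1}\cdots s_{t_k})|\le w(t_1)\cdots w(t_k)\quad(k\ge0,\ t_i>0), \tag{4.9}$$

where empty products equal $1$.

**Step 3:** Products with $k>P$.

We have $|\Lambda_{j,l}(f)|\le e^{2r}\max|f|$. By (4.6), (4.7) and the choice of $P$,

$$|\Lambda(s_{t_1}\cdots s_{t_k})|\le e^{2r}D^P(2D)^{-k}\prod_iw(t_i)\le\prod_iw(t_i).$$

**Step 4:** Products with $k\le P$.

Put $f=s_{t_1}\cdots s_{t_k}$, $T=\sum t_i$ and $d=\operatorname{dist}(T-\tau,2\pi\mathbb Z)$.

Call a number $u\ge0$ *small for $j$* if $\omega_{j,l}u<\varepsilon$ for all $l$, and *large for $j$* if $\omega_{j,l}u>1/\varepsilon$ for all $l$. Call $j$ *regular* if each of $t_1,\dots,t_k,d$ is small or large for $j$.

By (4.8), a number that is not small for $j$ is large for every later index. Hence at most $P+1$ indices are not regular. Their total contribution to $\Lambda(f)$ has modulus at most

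$$(P+1)e^{2r}(DC_0)^P/K. \tag{4.10}$$

Now let $j$ be regular, and let $p_j$ be the number of $t_i$ that are large for $j$. Below, $o(1)$ refers to $\varepsilon\to0$ with $r$ and $P$ fixed. It is uniform in $K$, in the frequencies and in the $t_i$.

For $\omega_{j,l}\le n<2\omega_{j,l}$ we have $\omega_{j,l}\le|\lambda_n|\le3\omega_{j,l}$. Thus (4.1), (4.2) and (4.8) give

$$s(t_i,\lambda_n)=\begin{cases}e^{\lambda_nt_i}+o(1),&t_i\text{ small for }j,\\ y_l\,e^{\lambda_nt_i}+o(1),&t_i\text{ large for }j.\end{cases}$$

The average of $e^{in(T-\tau)}$ over this range of $n$ is within $2\varepsilon$ of $1$ if $d$ is small for $j$. If $d$ is large for $j$, its modulus is at most $\pi/(\omega_{j,l}d)<\pi\varepsilon$. Set $\chi_j=1$ in the first case and $\chi_j=0$ in the second. Then

$$\Lambda_{j,l}(f)=\chi_j\,y_l^{\,p_j}e^{-r(T-\tau)}+o(1).$$

Multiply by $c_l$, sum over $l$, and use (4.6). In view of (4.10), we may fix $K$ and $\varepsilon$, independently of $k\le P$ and of the $t_i$, so that

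$$\big|\Lambda(f)-\xi\,e^{-r(T-\tau)}\big|\le\delta^P/2. \tag{4.11}$$

Here $\xi\in[0,1]$ is the proportion of indices $j$ that are regular and satisfy $p_j=\chi_j=1$.

If $\xi=0$, then $|\Lambda(f)|\le\delta^P\le\prod w(t_i)$.

Suppose that $\xi>0$. Then $k\ge1$, and after relabelling we have $d,t_2,\dots,t_k<1/\omega_*$. In particular, $w(t_i)=C_*$ for $i\ge2$. Since $T\ge0$ and $\tau<2$, there are two possibilities.

* $|T-\tau|=d$. Then $|t_1-\tau|\le P/\omega_*\le\delta$, and (4.11) gives $|\Lambda(f)|\le e^{1/2}+1<C_*\le\prod w(t_i)$.
* $T\ge\tau+2\pi-d>\tau+1$. Then (4.11) gives $|\Lambda(f)|\le e^{-r}+\delta/2\le\delta\le\prod w(t_i)$.

Finally, take $k=1$ and $t_1=\tau$. Then $d=0$ and $t_1$ is large for every $j$. Hence $\xi=1$, and (4.11) gives $|\Lambda(s_\tau)|\ge1/2$. This proves (4.9).

**Step 5:** Construction of the space.

For $f\in\mathbb C^Z$ define

$$|f|_*=\sup\Big\{\frac{|\Lambda(f\,s_{t_1}\cdots s_{t_k})|}{w(t_1)\cdots w(t_k)}:\ k\ge0,\ t_i>0\Big\}.$$

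By this definition and (4.9),

$$|1|_*\le1,\qquad|s_tf|_*\le w(t)|f|_*,\qquad|s_\tau|_*\ge\tfrac12. \tag{4.12}$$

Distinct points of $Z$ generate scalar solution operators with distinct Laplace transforms, so the functions $s_t$ separate $Z$. Since $Z$ is finite, their products span $\mathbb C^Z$. It follows from (4.12) that $|\cdot|_*$ is a finite seminorm whose kernel is an ideal.

On the quotient by this ideal, multiplication by the coordinate function $z$ generates the $(a_\eta,1)$-solution operator $S(t)f=s_tf$. It is continuous on $[0,\infty)$ by (4.1). By (4.12), $\|S(t)\|\le w(t)$ and $\|S(\tau)\|\ge1/2$.

Carry out this construction with $\tau_N=1+2^{-N}$ and $\delta_N=2^{-N-2}$ for $N\ge1$, and call the result $S_N$. Each fixed $t>0$, including $t=1$, satisfies $t>\delta_N$ and $|t-\tau_N|>\delta_N$ for all large $N$. Hence $\|S_N(t)\|\le\delta_N\to0$. Moreover, $\|S_N(t)\|\le C_*$ for all $t$ and $N$.

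Lemma 2.2 now applies with $\sigma=0$. The resulting $\ell^2$-sum of finite-dimensional spaces is separable and reflexive. □

**Corollary 4.1.** *Let $\alpha\in(0,1)\cup(1,2)$ and $\varepsilon>0$. The conclusion of Theorem 4.2 holds for a kernel whose order stays within $\varepsilon$ of $\alpha$. The kernel is completely monotone if $\alpha<1$, and a Bernstein function if $\alpha>1$.*

*Proof.* Decrease $\varepsilon$ if necessary, and take $\eta(u)=\alpha+\varepsilon\sin\log\log(e+u)$. □

**Remark 4.2.** Let $\beta=1$ and assume (D). Then (1.2) holds in all Banach spaces if $\eta$ has bounded variation, and fails in some reflexive space if $\eta$ has no limit. We do not decide the case of a convergent order of unbounded variation.

## 5 Application

We return to the solution operator $S_\alpha$ of [1]. For this family the argument can be made without Laplace transforms, using only properties listed in [1, Proposition 2.1].

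**Theorem 5.1.** *Let $0<\alpha<2$, and let $A$ be closed and densely defined. Suppose that $S_\alpha:[0,\infty)\to B(X)$ is strongly continuous, commutes with $A$ on $D(A)$, and satisfies*
$$S_\alpha(t)x=x+(g_\alpha*S_\alpha)(t)Ax\qquad(x\in D(A)).$$
*Then*

$$tS_\alpha(t)=\alpha\int_0^tS_\alpha(t-r)S_\alpha(r)\,dr+(1-\alpha)\int_0^tS_\alpha(r)\,dr. \tag{5.1}$$

*If $S_\alpha(t)$ is compact for almost every $t>0$, then $S_\alpha$ is norm continuous on $(0,\infty)$.*

*Proof.* Let $x\in D(A)$, $u=S_\alpha x$ and $v(t)=tu(t)$. Multiply $u=x+g_\alpha*Au$ by $t$, and use $tg_\alpha=\alpha\,(1*g_\alpha)$. This gives

$$v=1*f+g_\alpha*Av,\qquad f=(1-\alpha)x+\alpha u.$$

Convolve with $S_\alpha$. Since $(g_\alpha*S_\alpha)*Av=S_\alpha*v-1*v$, we obtain $1*v=1*S_\alpha*f$. Differentiation gives (5.1) on $D(A)$, and density gives it on $X$. Under the compactness assumption, Step 1 of the proof of Theorem 3.1 shows that the right-hand side of (5.1) is norm continuous. □

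Thus the norm continuity for $t>0$ used in [1] follows from hypothesis (H1) of that paper, whether or not $S_\alpha$ is analytic. Compactness does not, however, give any rate of continuity.

**Corollary 5.1.** *Let $0<\alpha<2$, and let $\psi:(0,1]\to(0,\infty)$ satisfy $\psi(h)\to0$ as $h\to0$. There is a bounded $(g_\alpha,1)$-solution operator on $\ell^2$ that is compact and norm continuous for $t>0$ and satisfies*

$$\limsup_{h\downarrow0}\frac{\|S(t+h)-S(t)\|}{\psi(h)}=\infty\qquad\text{for every }t>0.$$

*Proof.* Let $A$ be diagonal with eigenvalues $\lambda_n^\alpha$, where $\lambda_n=-n+i\omega_n$. Choose $\omega_n\ge\pi$ so large that Lemma 4.1 applies to $\lambda_n$, and that
$$\omega_n^{-\alpha}\le e^{-n^2},\qquad\psi(\pi/\omega_n)\le e^{-n^2}.$$
By Lemmas 4.1 and 2.2, $A$ generates a bounded solution operator that is compact for $t>0$. It is norm continuous there by Theorem 3.1.

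The number $e^{\lambda_n\pi/\omega_n}$ is negative. For fixed $t>0$ and large $n$, (4.2) therefore gives

$$\|S(t+\pi/\omega_n)-S(t)\|\ge\alpha^{-1}e^{-nt}-Ct^{-\alpha}e^{-n^2}.$$

Divide by $\psi(\pi/\omega_n)$ and let $n\to\infty$. □
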